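# TURNPIKES WITH INTERIOR POINTS FOR VARIATIONAL PROBLEMS WITH VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the turnpike $H(f)\subset\mathbb R^n$ of an autonomous variational problem can have interior points. We work in Zaslavski's class $\mathfrak M$ of integrands, whose minimizers are of class $C^2$, and prescribe a concave modulus of continuity $\omega$ for the first derivatives of $f$. We prove that an integrand with such a turnpike exists if and only if $n\ge3$ and $\int_0^1(s\omega(s))^{-1/2}ds<\infty$. Under these conditions the turnpike can be a topological ball. For $n=3$ it can be any compact connected smooth domain, up to a homeomorphism of $\mathbb R^3$. In these examples all good functions are equidistributed with respect to a measure equivalent to Lebesgue measure on the turnpike. On the other hand, the turnpike of an integrand in $\mathfrak M$ is never a Lipschitz domain.

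## 1. Introduction

This paper concerns the shape of the turnpike of the variational problem

$$
(P)\qquad I^f(0,T,z)=\int_0^T f(z(t),z'(t))\,dt\to\min,\qquad z(0)=x,\quad z(T)=y,
$$

where $z:[0,T]\to\mathbb R^n$ is absolutely continuous (a.c.).

Following Zaslavski [14], we say that $f$ has the *turnpike property* if there is a compact set $H(f)\subset\mathbb R^n$, the *turnpike*, for which the following holds. Given $\varepsilon>0$ and a bounded set, there are $L_1>L_2>0$ such that every solution $v$ of (P) with end points in that set and $T\ge2L_1$ satisfies

$$
\operatorname{dist}\big(H(f),v([\tau,\tau+L_2])\big)\le\varepsilon,\qquad \tau\in[L_1,T-L_1].
$$

Here dist is the Hausdorff metric. The definition places no restriction on the compact set $H(f)$. We ask: *can a turnpike have interior points?* If it does, every long optimal solution fills a solid body, up to $\varepsilon$, during each of these time windows.

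The known results point towards thin sets. The turnpikes met in optimal control are mostly points or periodic orbits (see the survey [12]). Zaslavski [15] proved a nonintersection property for nonperiodic extremals. For $C^2$ integrands, Mather's graph theorem [10] makes $H(f)$ a minimal set of a Lipschitz flow in $\mathbb R^n$. The boundary of such a set is invariant, so the set is nowhere dense. For a $C^2$-generic potential on a closed manifold, Du, Su and Thieullen [5] showed that the Aubry set is a single equilibrium or periodic orbit. Minimal sets with interior points are known for discontinuous planar vector fields [3], but in a weaker sense: they contain trajectories that are not dense [3, Proposition 2], and this is impossible on a turnpike.

The integrands of [14] need not be of class $C^2$, and we will see that the answer changes within that class. Fix $a>0$. Let $\mathfrak M$ be the class of [14], with growth function $\psi(t)=t$. It consists of all $f\in C^1(\mathbb R^{2n})$ such that:

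- $f_u=\partial f/\partial u$ is of class $C^1$, and $f_{uu}$ is positive definite;
- $f(x,u)\ge\max\{|x|,|u|^2\}-a$;
- for some $c_0>1$ and increasing functions $\phi_0,\phi_1,\phi_2\ge0$ with $\phi_0(t)/t\to\infty$, we have $f\ge\phi_0(c_0|u|)-\phi_1(|x|)$, and all first partial derivatives of $f$ are bounded in absolute value by $\phi_2(|x|)(1+\phi_0(|u|))$.

Let $\mu(f)$ be the infimum of $\liminf_{T\to\infty}T^{-1}I^f(0,T,v)$ over a.c. functions $v:[0,\infty)\to\mathbb R^n$. Such a function is *$(f)$-good* if $I^f(0,T,v)-T\mu(f)$ is bounded. Its set of limit points as $t\to\infty$ is denoted by $\Omega(v)$.

A *modulus* is a continuous increasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. We write $C^{1,\omega}$ for the $C^1$ functions whose first derivatives have, on each compact set, a multiple of $\omega$ as a modulus of continuity. Set $\mathfrak M^\omega=\mathfrak M\cap C^{1,\omega}$. The decisive condition is

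$$
\int_0^1\frac{ds}{\sqrt{s\,\omega(s)}}<\infty. \tag{1.1}
$$

**Theorem 1.1.** *Let $\omega$ be a modulus. There exists $f\in\mathfrak M^\omega$ which has the turnpike property and whose turnpike has an interior point if and only if $n\ge3$ and (1.1) holds.*

The existence part follows from a much more precise statement.

**Theorem 1.2.** *Assume (1.1). Let $D$ be a closed ball in $\mathbb R^n$, $n\ge3$, or any compact connected domain with smooth boundary in $\mathbb R^3$. Then there are a homeomorphism $h$ of the ambient space and an integrand*

$$
f(x,u)=\langle G(x)u,u\rangle+\langle A(x),u\rangle+W(x) \tag{1.2}
$$

*in $\mathfrak M^\omega$ such that $f$ has the turnpike property and $H(f)=h(D)$. Moreover, there is a probability measure $m$, equivalent to Lebesgue measure on $H(f)$, such that*

$$
\lim_{T\to\infty}\frac1T\int_0^T\varphi(v(t))\,dt=\int\varphi\,dm \tag{1.3}
$$

*for every $(f)$-good function $v$ and every continuous $\varphi$.*

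The homeomorphism $h$ cannot be dispensed with.

**Theorem 1.3.** *If $f\in\mathfrak M$ has the turnpike property, then $H(f)$ is not a domain with Lipschitz boundary.*

We do not know whether Theorem 1.2 extends to all compact connected smooth domains when $n\ge4$.

Several ingredients are borrowed. Lemma 2.4 starts from Mañé's Lagrangian $|u-V(x)|^2$ [9]. The slit in Lemma 4.3 is a blow-up in the manner of Denjoy, and Lemma 4.6 uses an argument of Furstenberg [7]. Lemma 5.1 adapts Fathi's proof of the graph theorem (see [6] and [4, Lemma 4.2]) to a general modulus. The planar case of Theorem 1.1 is a Poincaré–Bendixson argument in the spirit of [15], and we claim no novelty for it.

## 2. Auxiliary results

Throughout, "smooth" means $C^\infty$. For $X,Y\subset\mathbb R^n$ we write $X\approx Y$ if a homeomorphism of $\mathbb R^n$ carries $X$ onto $Y$.

**Proposition 2.1** ([14, formula (1.5), Propositions 1.1, 2.13, 2.16, Theorem 1.2]). *Let $f\in\mathfrak M$.*

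(i) *There is a continuous function $\pi^f$ such that, for every a.c. function $v$,*

$$
\sigma(T_1,T_2,v):=I^f(T_1,T_2,v)-(T_2-T_1)\mu(f)-\pi^f(v(T_1))+\pi^f(v(T_2))\ge0 .
$$

(ii) *Good functions exist and are bounded.*

(iii) *A sequence of a.c. functions on a compact interval along which $I^f$ is bounded has a subsequence converging uniformly to an a.c. function, and $I^f$ is lower semicontinuous along it.*

(iv) *Every solution of (P) is of class $C^2$.*

(v) *If all good functions have the same limit set $H$ (Property B), then $f$ has the turnpike property and $H(f)=H$.*

**Proposition 2.2.** (i) ([8], [13]) *Any closed connected orientable 3-manifold is obtained from any other by surgery along a framed link.*

(ii) ([1], [2]) *A topological closed $n$-ball with locally flat boundary in $\mathbb R^n$ or $S^n$ is carried onto a round ball by a homeomorphism of the ambient space.*

From here to the end of Section 4 we assume (1.1). The class $C^{1,\omega}$ contains $C^2$ and is closed under products and smooth changes of variables. We may assume that $\omega$ is smooth on $(0,\infty)$. Indeed, averaging $\omega(\lambda s)$ over $\lambda\in[1,2]$ with a smooth compactly supported weight gives a concave function between $\omega$ and $2\omega$. Set

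$$
b(s)=\operatorname{sgn}(s)\Big(\int_0^{|s|}\omega\Big)^{1/2}.
$$

A *profile* is an odd function $\beta$ on $\mathbb R$ or on $\mathbb R/2\pi\mathbb Z$ which is smooth away from $0$ and equals a positive multiple of $b$ near $0$. We write $B(s)=\int_0^s\beta$.

**Lemma 2.3.** *For every profile, $1/\beta$ is integrable near $0$ and $B,\beta^2\in C^{1,\omega}$. If $k\in C^{1,\omega}(\mathbb R/2\pi\mathbb Z)$, then the function $r^2k(\theta)$, in polar coordinates, belongs to $C^{1,\omega}(\mathbb R^2)$.*

*Proof.* By concavity, $s\omega(s)/2\le b(s)^2\le s\omega(s)$ for $s>0$, so (1.1) gives the integrability. Next, $(b^2)'=\operatorname{sgn}(s)\,\omega(|s|)$ has modulus $2\omega$. Also $b'(s)\le\sqrt{\omega(|s|)/|s|}$, and the right side is nonincreasing in $|s|$. Hence the oscillation of $b$ on an interval of length $\delta\le1$ is at most $4\sqrt{\delta\omega(\delta)}\le4\omega(\delta)$.

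The gradient of $r^2k(\theta)$ is $r$ times a function of $\theta$ with modulus $C\omega$. At two points at distance $\delta$, the larger radius being $r$, its values differ by at most $C\delta+Cr\,\omega(\pi\delta/r)$. The last term is nondecreasing in $r$ by concavity, so it is $O(\omega(\delta))$ on bounded sets. ∎

Call a vector field $X$ on an open subset of $\mathbb R^n$ *admissible* if

$$
X=Y+\nabla S\qquad\text{with}\quad Y,\ S,\ |X|^2\in C^{1,\omega}.
$$

Smooth fields are admissible. So is every field which, for a splitting $x=(x',x'')$ of the coordinates, has the form

$$
X=\big(Y_0(x),\,c(x)\nabla\Sigma(x'')\big),\qquad c\ \text{smooth},\quad Y_0,\ \Sigma,\ |\nabla\Sigma|^2\in C^{1,\omega}. \tag{2.1}
$$

To see this, take $S=c\Sigma$. Then $X-\nabla S=(Y_0,0)-\Sigma\nabla c$ and $|X|^2=|Y_0|^2+c^2|\nabla\Sigma|^2$.

Let $H$ be a nonempty compact subset of a smooth manifold and $V$ a continuous vector field along $H$. A *trajectory* is a $C^1$ curve $v:\mathbb R\to H$ with $v'=V(v)$. Several trajectories may pass through one point. With the topology of locally uniform convergence, the trajectories form a compact space $\mathcal X(H,V)$, on which time translation acts as a flow.

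We call $(H,V)$ a *solid system* if:

- **(S1)** $H$ is the closure of its interior, and $\partial H$ has measure zero;
- **(S2)** near each point of $H$, in some smooth chart, $V$ is the restriction of an admissible field;
- **(S3)** the flow on $\mathcal X(H,V)$ has exactly one invariant probability measure, and its image $m$ under $v\mapsto v(0)$ is equivalent to Lebesgue measure on $H$.

These conditions are invariant under diffeomorphisms. By unique ergodicity, every trajectory of a solid system satisfies (1.3). In particular its limit set is $H$.

**Lemma 2.4.** *Let $(H,V)$ be a solid system in $\mathbb R^n$. Then there is $f\in\mathfrak M^\omega$ of the form (1.2) which has the turnpike property, with $H(f)=H$, and whose good functions satisfy (1.3).*

*Proof.* Cover $H$ by finitely many charts $\kappa_i$ as in (S2), with admissible fields $X_i=Y_i+\nabla S_i$. Choose smooth functions $\chi_i\ge0$, compactly supported in these charts, such that $\chi_0=1-\sum\chi_i$ is nonnegative and vanishes near $H$. Choose a smooth $\phi\ge0$ which vanishes exactly on $H$ and equals $|x|^2$ for large $|x|$. Put

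$$
\Lambda(x,u)=\sum_i\chi_i(x)\,\big|\kappa_i'(x)u-X_i(\kappa_i(x))\big|^2+\chi_0(x)|u|^2+\phi(x),
\qquad S=2\sum_i\chi_i\cdot(S_i\circ\kappa_i).
$$

Then $\Lambda\ge0$, with equality exactly when $x\in H$ and $u=V(x)$.

In $\Lambda+\langle\nabla S,u\rangle$ the terms that are linear in $u$ and contain $\nabla S_i$ cancel. The remaining linear part is

$$
2\sum_i\big[(S_i\circ\kappa_i)\langle\nabla\chi_i,u\rangle-\chi_i\langle Y_i\circ\kappa_i,\kappa_i'u\rangle\big].
$$

The part independent of $u$ is $\sum_i\chi_i|X_i\circ\kappa_i|^2+\phi$. Thus all coefficients belong to $C^{1,\omega}$. The quadratic part is smooth and positive definite, and for large $|x|$ the whole expression equals $|u|^2+|x|^2$.

For suitable positive constants $c_1,c_2$, the integrand $f=c_1(\Lambda+\langle\nabla S,u\rangle)+c_2$ therefore satisfies $f\ge2|u|^2+|x|$. Its first derivatives are bounded by $C(1+|x|)(1+|u|^2)$. Hence $f\in\mathfrak M^\omega$, with $\phi_0(t)=t^2$ and $c_0=\sqrt2$.

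Since $S$ is bounded and $\mathcal X(H,V)\ne\emptyset$, we have $\mu(f)=c_2$, and $v$ is good exactly when $\int_0^\infty\Lambda(v,v')\,dt<\infty$. Let $v$ be good, and extend it by $v(0)$ to negative times. By Proposition 2.1(iii), the translates $v(t+\cdot)$, $t\ge0$, form a relatively compact family. Each of their limit points $w$ as $t\to\infty$ satisfies $\Lambda(w,w')=0$ almost everywhere, so $w$ is a trajectory. Hence $\Omega(v)=H$, and Proposition 2.1(v) applies.

Finally, consider the time averages of the Dirac masses at the translates of $v$. Each of their weak limit points is an invariant probability measure on $\mathcal X(H,V)$. So (S3) gives (1.3). ∎

## 3. Structure of the proof of Theorem 1.2

By Lemma 2.4 it is enough to construct a solid system with $H\approx D$. The difficulty lies at the boundary. The field must be tangent to $\partial H$ wherever $\partial H$ is smooth, and yet no trajectory may stay in $\partial H$. So the boundary must have cusps, at which trajectories separate and merge. Condition (1.1) allows an admissible field to do this in finite time.

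We start from an irrational linear flow on the three-dimensional torus and open a slit along a surface tangent to the flow (Lemma 4.3). This creates a boundary and leaves the dynamics essentially unchanged.

We then attach 2-handles (Lemma 4.2). In each handle a circular hole in the moving cross-section is folded shut and then reopened. A trajectory on the rim of the hole may come out at the mirror image of the point where it went in. Such jumps could create periodic trajectories. The surgery theorem lets us choose the slit and the handles so that the result is $D$, and general position ensures that no trajectory jumps more than twice (Lemmas 4.4 and 4.5).

Balls of higher dimension are obtained by rotating a ball about an axis and attaching one more handle (Lemma 4.6).

## 4. Proof of Theorem 1.2

We first construct the fold. For $w\in\mathbb C\setminus\{\pm1\}$ write

$$
\zeta=\frac{1+w}{1-w}=re^{i\theta}.
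$$

The open unit disc is $\{|\theta|<\pi/2\}$, and the segment $(-1,1)$ is $\{\theta=0\}$. Choose a profile $\beta$ on the circle, positive on $(0,\pi)$, with $\int_0^{\pi/2}d\theta/\beta=1$. Choose a smooth function $\eta(r)$ equal to $1$ for small $r$ and to $-1$ for large $r$. Consider the field

$$
\dot\theta=-\beta(\theta),\qquad \dot r=-2\eta(r)\,r\,B(\theta). \tag{4.1}
$$

Extend it by zero at $w=\pm1$. Multiply it by a smooth cutoff depending on $|w|$, equal to $1$ for $|w|\le3/2$ and to $0$ for $|w|\ge7/4$. Call the result $Z$.

The field $Z$ is continuous, smooth off $[-1,1]$, and symmetric under complex conjugation. Near $w=-1$, in the coordinate $\zeta$, it is the gradient of $-|\zeta|^2B(\theta)$. The same holds near $w=1$ in the coordinate $1/\bar\zeta$.

Let $\theta_s$, $0\le s\le1$, solve the first equation of (4.1) with $\theta_0=\pi/2$. Then $\theta_s>0$ for $s<1$ and $\theta_1=0$. Put $O_s=\{|\theta|<\theta_s\}$. For $s<1$ this is a convex lens containing $w=0$, bounded by two circular arcs through $\pm1$. The lenses decrease from the unit disc $O_0$ to $O_1=\emptyset$.

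**Lemma 4.1.** *The field $Z$ generates a continuous forward semiflow $F_s$. For $0\le s\le1$:*

(i) *$F_s$ maps $\{|w|\ge1\}$ onto $\mathbb C\setminus O_s$, and it maps the unit circle onto the union of two arcs.*

(ii) *On $\{|w|>1\}$ the map $F_s$ is a diffeomorphism onto an open set, and it depends smoothly on $s$.*

(iii) *Two distinct points $w,w'$ of $\{|w|\ge1\}$ have the same image if and only if $s=1$, $|w|=1$ and $w'=\bar w$.*

*Proof.* Since $|Z(w)|\le C|w\mp1|$, no nonconstant integral curve reaches $\pm1$ in either time direction. In the rest of the closed disc, $|\theta|$ decreases until it reaches $0$ and then stays there. Once $\theta(\cdot)$ is known, the second equation of (4.1) determines $r$ uniquely in both time directions. This gives forward uniqueness, and hence continuity.

A curve starting in $\{|w|>1\}$ can enter the disc only through an open half-circle, at a positive time. So it avoids $[-1,1]$ for $0\le s\le1$, which gives (ii). A point outside $O_s\cup[-1,1]$ can be followed backwards, uniquely, for time $s$, and it arrives in $\{|w|\ge1\}$. A point of $(-1,1)$ is reached from $\{|w|\ge1\}$ at time $1$ by exactly two curves, those with $\theta=\pm\theta_s$, and they are complex conjugate. This gives (i) and (iii). ∎

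Let $(H,V)$ be a solid system in $\mathbb R^n$, $n\ge3$. A *site* is a smooth chart with coordinates $w\in\mathbb C$ and $q=(y,t)\in\mathbb R^{n-3}\times\mathbb R$, defined near $\{|w|\le2,\ |q|\le3\varepsilon\}$, in which

$$
H=\{|w|\ge1\},\qquad V=\partial_t .
$$

Its *handle* is the set $\{|w|\le1,\ |q|\le\varepsilon\}$.

Suppose that finitely many disjoint sites are given. A *broken trajectory* is a curve $\mathbb R\to H$ which follows $V$, with one exception. On reaching a point $(w,y,0)$ of a site with $|w|=1$ and $|y|\le\varepsilon$, it may jump to $(\bar w,y,0)$ and continue from there.

**Lemma 4.2.** *Assume that every broken trajectory makes $o(T)$ jumps during $[0,T]$. Then there is a solid system $(H',V')$ which coincides with $(H,V)$ outside the sites and satisfies*

$$
H'\approx H\cup(\text{the handles}).
$$

*Proof.* Let $\lambda(q)$ be a smooth nonincreasing function of $|q|$ which equals $1$ exactly for $|q|\le\varepsilon$ and vanishes for $|q|\ge2\varepsilon$. Define a continuous map $F$ on $H$ by $F(w,q)=(F_{\lambda(q)}(w),q)$ in the sites and by the identity elsewhere. Put $H'=F(H)$. In the sites we then have $H'=\{w\notin O_{\lambda(q)}\}$, and we set

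$$
V'=\partial_t+\frac{\partial\lambda}{\partial t}(q)\,Z(w).
$$

*Conditions (S1) and (S2).* By Lemma 4.1, $F$ maps $\operatorname{int}H$ diffeomorphically onto an open set, and $F(\partial H)$ has measure zero. This gives (S1).

The field $V'$ is smooth where $w\notin[-1,1]$. Near $w\in(-1,1)$ it has the form (2.1), with $x'=(r,q)$, $x''=\theta$ and $\Sigma=B$. Near $w=\pm1$ it has the form (2.1) with $x'=q$ and with $x''$ equal to $1/\bar\zeta$ or $\zeta$. There

$$
\Sigma=|x''|^2B(\theta),\qquad |\nabla\Sigma|^2=|x''|^2\big(4B(\theta)^2+\beta(\theta)^2\big).
$$

Lemma 2.3 now gives (S2).

*Condition (S3).* The map $F$ sends trajectories of $V$ to trajectories of $V'$. Conversely, consider one passage of a trajectory of $(H',V')$ through a site. Where $\lambda<1$, the set $H'$ has no points with $w\in(-1,1)$, so integral curves are unique there. Where $\lambda=1$, we have $\partial\lambda/\partial t=0$, so $w$ is constant.

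Hence there are $w_\pm$ with $|w_\pm|\ge1$ such that the passage is given by $w=F_{\lambda(y,t)}(w_-)$ for $t\le0$ and by $w=F_{\lambda(y,t)}(w_+)$ for $t\ge0$. By Lemma 4.1(iii), every trajectory of $(H',V')$ is therefore the image under $F$ of a broken trajectory.

Let $\mathcal C_L$ be the closed set of those $v\in\mathcal X(H',V')$ whose restriction to $[-L,L]$ is the image of an unbroken integral curve of $V$ in $H$. By the assumption on jumps, every $v$ satisfies $v(s+\cdot)\in\mathcal C_L$ for a set of $s\ge0$ of density one. By Birkhoff's theorem, every invariant probability measure is carried by $\mathcal C_L$. So it is carried by

$$
\bigcap_L\mathcal C_L=\{F\circ v:\ v\in\mathcal X(H,V)\},
$$

where the equality follows from the Arzelà–Ascoli theorem. This set is a factor of a uniquely ergodic flow, so the invariant measure is unique. Its image under $v\mapsto v(0)$ is $F_*m$, which is equivalent to Lebesgue measure on $H'$.

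*The topological type.* Put $\rho=|q|$. In the cylinder $\{|w|\le2,\ \varepsilon/2\le\rho\le3\varepsilon\}$ consider the relatively open sets

$$
R=\{|w|<1,\ \rho>\varepsilon\},\qquad R'=\{w\in O_{\lambda(\rho)}\}.
$$

They describe the complements of $H\cup(\text{handle})$ and of $H'$, respectively.

The lenses are convex, contain $0$, and increase with $\rho$. Hence the half-open segment from $(0,3\varepsilon)$ to any point of $\overline{R'}$ lies in $R'$. The same holds for $R$. So both sets have continuous radial functions with respect to $(0,3\varepsilon)$, and these functions agree on the face $\rho=3\varepsilon$.

A piecewise linear rescaling of each ray now gives a homeomorphism of the cylinder which fixes its boundary and carries $R$ onto $R'$. Apply it for each direction $q/|q|$ and extend it by the identity. ∎

Let $\mathbb T=\mathbb R^3/\mathbb Z^3$, and let $e$ be a unit vector with rationally independent coordinates. By *lines* we mean the orbits of the constant field $e$ on $\mathbb T$.

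Let $\Gamma_1\subset\mathbb T$ be a two-sided embedded surface tangent to $e$, and let $\Gamma\subset\Gamma_1$ be a compact subsurface with smooth boundary. After shrinking $\Gamma_1$ around $\Gamma$, use tubular coordinates $(p,z)\mapsto p+z\nu(p)$, $|z|<\delta$, where $\nu$ is the unit normal. Since $\nu$ is constant along segments of lines in $\Gamma_1$, the field $e$ equals $(e,0)$ in these coordinates.

Now let $\beta$ be a profile on $\mathbb R$, supported in $(-\delta,\delta)$ and nonnegative for $z>0$. Let $g\ge0$ be a smooth function on $\Gamma_1$ which is positive exactly on $\operatorname{int}\Gamma$. Define $\gamma(p)\ge0$ by $\int_0^{\gamma(p)}dz/\beta(z)=g(p)$, and put

$$
H_1=\mathbb T\setminus\{|z|<\gamma(p)\},\qquad V_1=e+(\partial_eg)(p)\,\beta(z)\,\partial_z . \tag{4.2}
$$

**Lemma 4.3.** *The pair $(H_1,V_1)$ is a solid system. There is a continuous map $P:H_1\to\mathbb T$, with $P(p,\pm\gamma(p))=(p,0)$, which maps integral curves of $V_1$ in $H_1$ to segments of lines.*

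*Proof.* The field $V_1$ has the form (2.1) with $x''=z$, which gives (S2).

Let $\psi_s$ be the forward flow of $\dot z=\beta(z)$ on $\{z\ne0\}$. Then $\psi_{g(p)}$ maps $\{z\ne0\}$ onto $\{|z|>\gamma(p)\}$. Put

$$
P(p,z)=\big(p,\psi_{g(p)}^{-1}(z)\big)\ \text{ for }|z|>\gamma(p),\qquad P(p,\pm\gamma(p))=(p,0),
$$

and let $P$ be the identity outside the tube. This map is continuous. It restricts to a diffeomorphism of $\operatorname{int}H_1$ onto $\mathbb T\setminus\Gamma$ which carries $V_1$ to $e$. The set $\partial H_1=P^{-1}(\Gamma)$ consists of two continuous graphs over $\Gamma$. This gives (S1).

Along an integral curve $v$ in the tube, the $p$-coordinate moves with velocity $e$. The $z$-coordinate of $P\circ v$ is continuous, and it is locally constant wherever it is nonzero. Hence it is constant, and $P\circ v$ is a segment of a line.

Thus $v\mapsto P(v(0))$ is a factor map from $\mathcal X(H_1,V_1)$ onto the uniquely ergodic linear flow. Each point whose line misses $\Gamma$ has exactly one preimage. These points have full measure, because $\Gamma$ is tangent to $e$. So the invariant measure is unique, and $m$ is the pullback of Haar measure to $\operatorname{int}H_1$. This gives (S3). ∎

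By an *exterior* of a graph or surface in $\mathbb T$ we mean the complement of an open regular neighborhood of it.

**Lemma 4.4.** *Let $D\subset\mathbb R^3$ be a compact connected smooth domain. There are $\Gamma\subset\Gamma_1$ as above and a link $K\subset\operatorname{int}\Gamma$, nowhere tangent to $e$, with the following properties.*

(i) *Attaching 2-handles to the exterior of $\Gamma$ along the push-offs of the components of $K$ in the direction $\nu$ gives a manifold diffeomorphic to $D$.*

(ii) *The set $K^*$ of those points of $K$ whose line meets $K$ a second time is countable.*

*Proof.* Glue a handlebody to each boundary component of $D$. This gives a closed connected orientable manifold $M$. By Proposition 2.2(i), $M$ is obtained from $\mathbb T$ by surgery along a framed link $K$.

Each handlebody is a regular neighborhood of a graph made of one arc and several disjoint circles, each crossing the arc once. By general position we may keep these graphs away from the surgery solid tori, so that they lie in $\mathbb T\setminus K$. Prolong one of the arcs so that it crosses each component of $K$ once. Together with $K$, this gives a graph $\mathcal G\subset\mathbb T$. It consists of disjoint arcs and disjoint circles, and each circle crosses exactly one arc, exactly once.

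Attach 2-handles to the exterior of $\mathcal G$ along framing curves of $K$. Each 2-handle fills its surgery solid torus except for a ball, and these balls are strung along the prolonged arc. So the part of $M$ that is still missing consists of the handlebodies, with a finger added to one of them. The resulting manifold is therefore diffeomorphic to $D$.

We now move $\mathcal G$ by an isotopy. Make each arc $J$ a short straight segment perpendicular to $e$. Choose its direction so that it is not parallel to the projection along $e$ of any nonzero integer vector. Near its crossing point, make each circle a very short straight segment in the plane spanned by $J$ and $e$, parallel to neither of them. We take these straight parts so short that their projections to $J$ are disjoint. By the choice of direction, no line meets the straight parts of $K$ twice.

Perturb the remaining parts so that the circles are nowhere tangent to $e$. A small curl, as seen in the direction $e$, changes the framing defined by $e$ by $\pm1$. So we can arrange that $e$ defines the surgery framing of $K$.

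Finally, consider the map $(p,p')\mapsto p'-p\in\mathbb T$ on pairs of distinct points of $K$ which do not both lie in the straight parts. By multijet transversality, a small perturbation away from the straight parts makes this map transverse to the immersed line $\mathbb Re$. The line has codimension two, so only countably many pairs are mapped into it. This proves (ii).

Sweep $\mathcal G$ by the translations $te$, for $|t|$ small, and round the corners. We obtain an embedded surface $\Gamma$ tangent to $e$, which is planar near the crossings. A slightly larger sweep gives $\Gamma_1$. The surface is two-sided, since it consists of two-sided annuli and strips joined in the pattern of a forest. The exteriors of $\Gamma$ and $\mathcal G$ agree, and $\nu$ defines the same framing of $K$ as $e$. This proves (i). ∎

Call a point of $\partial H$ *regular* if, near it, $H$ is a smooth domain and $V$ is smooth, nonzero and tangent to $\partial H$.

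**Lemma 4.5.** *For every compact connected smooth domain $D\subset\mathbb R^3$ there is a solid system in $\mathbb R^3$ which has a regular point and satisfies $H\approx D$.*

*Proof.* Take $\Gamma$ and $K$ from Lemma 4.4, and $(H_1,V_1)$ from (4.2). The points $(p,\pm\gamma(p))$ with $p\in\operatorname{int}\Gamma$ are regular.

The cavity $\{z^2<\gamma(p)^2\}$ has a sharp edge along $\partial\Gamma$, which we round off as follows. Remove a thin collar from $\Gamma$. Over a slightly wider collar, disjoint from $K$, replace $\gamma^2$ by a smaller smooth function which changes sign, with nonzero gradient, along the boundary of the smaller surface. This gives a smooth compact manifold $E\supset H_1$. It is an exterior of $\Gamma$, it contains the edge in its interior, and it coincides with $H_1$ away from the edge.

Sliding along the collar and then rescaling $z$ piecewise linearly gives a homeomorphism which carries $H_1$ onto $E$. Its support is as close to the edge as we like, provided the collars are thin. Any two such roundings are smoothly isotopic.

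For a component $K_i$ of $K$ and small $\delta'>0$, the annulus

$$
\{p\in K_i,\ \ \gamma(p)\le z\le\gamma(p)+\delta'\}
$$

is transverse to $V_1$. Identify it with $\{1\le|w|\le3\}$ and move it by the flow of $V_1$ for times $|t|\le4\varepsilon$. For small $\varepsilon$ this gives disjoint systems of coordinates $(w,t)$ in which $V_1=\partial_t$. Use them to glue a copy of $\{|w|\le1,\ |t|\le4\varepsilon\}$ to $E$ for each $i$.

By Lemma 4.4(i), the result is diffeomorphic to $D$ once its corners are rounded. So it embeds smoothly in $\mathbb R^3$ with image $\approx D$, and we identify it with this image. Now $(H_1,V_1)$ is a solid system in $\mathbb R^3$, and the coordinates $(w,t)$ are disjoint sites.

The relation $\approx D$ persists if we make the handles thinner and replace $E$ by a finer rounding. It then persists if we replace the finer rounding by $H_1$, because the homeomorphism between these two sets can be supported in $\operatorname{int}E$. Therefore

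$$
H_1\cup(\text{the handles})\approx D .
$$

The map $w\mapsto\bar w$ induces a reflection $R_i$ of the circle $K_i$. We are free to rotate the coordinate $w$ in each site. Since $K^*$ is countable, all but countably many rotation angles give

$$
R_i(K^*\cap K_i)\cap K^*=\emptyset. \tag{4.3}
$$

Fix such angles. By Lemma 4.3, $P$ maps a broken trajectory to segments of lines separated by jumps $p\mapsto R_ip$, $p\in K_i$. Suppose that there are three consecutive jumps. For the middle one, both $p$ and $R_ip$ belong to $K^*$, contrary to (4.3). So every broken trajectory has at most two jumps, and Lemma 4.2 applies. The points $(p,-\gamma(p))$, $p\in\operatorname{int}\Gamma$, remain regular. ∎

**Lemma 4.6.** *Let $n\ge3$. Suppose that $\mathbb R^n$ contains a solid system which has a regular point and whose set $H$ is $\approx$ a ball. Then so does $\mathbb R^{n+1}$.*

*Proof.* Take a small closed round ball which meets $H$ only at a regular point, and invert in its center. By Proposition 2.2(ii), the image of $H$ is still $\approx$ a ball. After a rigid motion we may therefore assume the following, where $x=(x_1,x')$. The coordinate $x_1$ attains its minimum on $H$ only at the regular point $(1,0)$, and at this point $V$ is a positive multiple of $\partial/\partial x_n$.

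For small $|x'|$ and for $x_1$ less than some constant greater than $1$, the set $H$ is then given by $x_1\ge\ell(x')$, with $\ell$ smooth and positive. Put

$$
\hat H=\{(w,x')\in\mathbb C\times\mathbb R^{n-1}:(|w|,x')\in H\}\cong H\times S^1,\qquad \hat V=V+c\,\partial_\vartheta,\quad\vartheta=\arg w .
$$

Conditions (S1) and (S2) are inherited from $(H,V)$, and $\mathcal X(\hat H,\hat V)=\mathcal X(H,V)\times S^1$.

The measure preserving flow on $\mathcal X(H,V)$ has only countably many eigenfrequencies. Choose $c$ so that none of them equals $jc$ with $j\in\mathbb Z\setminus\{0\}$. For any invariant probability measure on the product, the conditional expectation of $e^{ij\vartheta}$ given the first factor is either zero or an eigenfunction with frequency $jc$. So it vanishes for $j\ne0$, and the measure is the product measure. Thus $(\hat H,\hat V)$ is a solid system.

For small $|x'|$, extend $\hat V$ across the hole $\{|w|<\ell(x')\}$ to a smooth rotation invariant field with positive $x_n$-component. On the section $\{x_n=0\}$ use the coordinates $y=(x_2,\dots,x_{n-1})$ and $w$. Rescale $w$ radially, so that the hole becomes the unit disc and a slightly larger disc becomes $\{|w|\le2\}$. Moving this section by the flow gives a site.

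A jump in this site changes only $\vartheta$. So every broken trajectory projects to a trajectory $v$ of $(H,V)$. Around each jump, $v$ spends a time interval of length $2\varepsilon$ on $\partial H$, and these intervals are disjoint. Since $\partial H$ is closed and $m(\partial H)=0$, relation (1.3) shows that there are $o(T)$ jumps during $[0,T]$. Thus Lemma 4.2 applies, and regular points survive outside the site.

It remains to identify the union of $\hat H$ and the handle. By rotation invariance it is homeomorphic to

$$
(H\times S^1)\cup_{U\times S^1}\big(U\times\{|w|\le1\}\big),
$$

where $U$ is a smooth $(n-1)$-disc in the regular part of $\partial H$. Apply Proposition 2.2(ii) in the sphere $\partial H$ and extend radially. This shows that the pair $(H,U)$ is homeomorphic to $(U\times[1,2],U\times\{1\})$. So the union is homeomorphic to $U\times\{|w|\le2\}$, which is a ball.

Its boundary is locally flat. Near the handle it is piecewise smooth with an ordinary corner, and elsewhere it is locally the product of $\partial H$ and an interval. By Proposition 2.2(ii), the union is $\approx$ a ball. ∎

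*Proof of Theorem 1.2.* For $n=3$, Lemma 4.5 gives a solid system with $H\approx D$. For balls of higher dimension, apply Lemma 4.6 repeatedly. Lemma 2.4 then gives the integrand and (1.3). ∎

## 5. Proofs of Theorems 1.1 and 1.3

In this section $\omega$ is an arbitrary modulus. Put $\varrho(s)=\sqrt{s\omega(s)}$. This function is increasing and concave, and $s\le\varrho(s)$ on $[0,1]$.

**Lemma 5.1.** *Let $f\in\mathfrak M^\omega$ have the turnpike property, and put $H=H(f)$. There is a field $V:H\to\mathbb R^n$ with $|V(x)-V(y)|\le C\varrho(|x-y|)$ such that:*

(i) *a trajectory passes through every point of $H$;*

(ii) *every trajectory $v$ satisfies $\Omega(v)=H$.*

*Proof.* Call a bounded a.c. curve $v:\mathbb R\to\mathbb R^n$ *calibrated* if $\sigma(T_1,T_2,v)=0$ for all $T_1<T_2$. Such a curve is optimal on every interval. So the turnpike property gives

$$
v(\mathbb R)\subset H,\qquad\Omega(v)=H. \tag{5.1}
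$$

Calibrated curves exist. Indeed, for a good function $w$ the quantity $\sigma(0,T,w)$ is nondecreasing and bounded. By Proposition 2.1(iii), the translates of $w$ therefore have a calibrated limit.

Fix a calibrated curve $v$. It is of class $C^2$, and $p(t)=f_u(v(t),v'(t))$ satisfies the Euler–Lagrange equation $p'=f_x(v,v')$. Hence the energy $E_0=\langle p,v'\rangle-f(v,v')$ is constant. Convexity gives $\langle p,u\rangle\le f(v,u)+E_0$ for all $u$, so $p$ is bounded. Then $|v'|^2-a\le\langle p,v'\rangle-E_0$ shows that $v'$ is bounded.

On compact sets $f_u$ is Lipschitz and $f_x$ has modulus $C\omega$. So for $(x,u)$ in a compact set and $|\xi|,|\eta|\le1$,

$$
\big|f(x+\xi,u+\eta)-f(x,u)-\langle f_x,\xi\rangle-\langle f_u,\eta\rangle\big|\le C\big(|\xi|\,\omega(|\xi|)+|\xi||\eta|+|\eta|^2\big).
$$

Let $0<|\xi|\le1$ and $\tau=\sqrt{|\xi|/\omega(|\xi|)}$, so that $|\xi|\le\tau\le1$. Compare $v$ with the curve $s\mapsto v(s)+(1-|s-t|/\tau)\xi$, separately on $[t,t+\tau]$ and on $[t-\tau,t]$. By the Euler–Lagrange equation, the first order terms in the change of $I^f$ integrate to $-\langle p(t),\xi\rangle$ and $\langle p(t),\xi\rangle$, respectively. The remainders are at most

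$$
C\big(\tau|\xi|\,\omega(|\xi|)+|\xi|^2/\tau\big)=2C|\xi|\,\varrho(|\xi|).
$$

Now $\sigma=0$ for $v$, while $\sigma\ge0$ for the two comparison curves. We obtain

$$
\big|\pi^f(v(t)+\xi)-\pi^f(v(t))+\langle p(t),\xi\rangle\big|\le C|\xi|\,\varrho(|\xi|). \tag{5.2}
$$

In particular $\nabla\pi^f(v(t))=-p(t)$.

Let $x=v(t)$ and $y=v(s)$ be at distance $\delta\le1/2$, and let $|\xi|=\delta$. Apply (5.2) to the increments from $x$ to $y$, from $y$ to $y+\xi$, and from $x$ to $y+\xi$. This gives $|p(t)-p(s)|\le C\varrho(\delta)$. Since $f_u$ is Lipschitz and $f_{uu}$ is uniformly positive definite on compact sets, it follows that $|v'(t)-v'(s)|\le C\varrho(\delta)$.

So $V(v(t))=v'(t)$ defines a field on $v(\mathbb R)$, and it extends to $H$ with the same modulus. Limits of translates of $v$ give (i).

Estimate (5.2) extends by continuity to all $x\in H$, so $\nabla\pi^f(x)=-f_u(x,V(x))$ there. Differentiating $\sigma(0,t,v)=0$ and passing to the closure gives

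$$
f(x,V(x))-\mu(f)+\langle\nabla\pi^f(x),V(x)\rangle=0,\qquad x\in H.
$$

Hence every trajectory of $(H,V)$ is calibrated, and (ii) follows from (5.1). ∎

This proof uses $\omega$ only on one compact subset of $\mathbb R^{2n}$. So for every $f\in\mathfrak M$ with the turnpike property it gives a continuous field $V$ satisfying (i) and (ii).

*Proof of Theorem 1.1.* Sufficiency follows from Theorem 1.2. For necessity, assume that $H=H(f)$ has an interior point, and take $V$ from Lemma 5.1.

Suppose that (1.1) fails, that is, $\int_0^1ds/\varrho(s)=\infty$. Since $\varrho$ is concave, $V$ extends to a bounded field on $\mathbb R^n$ with modulus $C\varrho$. By Osgood's uniqueness theorem, this field generates a flow of homeomorphisms. By (i) the flow preserves $H$, so it preserves the nonempty closed set $\partial H\ne H$. This contradicts (ii).

Next, (ii) shows that $V$ has no zeros. If $n=1$, every trajectory is then monotone, with speed bounded away from zero. This is impossible in a compact set.

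Let $n=2$. A trajectory $v$ cannot take the same value twice. Otherwise, repeating the loop would give a periodic trajectory whose image has measure zero, contrary to (ii). Take a short segment in $\operatorname{int}H$ transverse to $V$. By (ii), $v$ crosses it at arbitrarily large times.

The arc of $v$ between two consecutive crossings, together with the subsegment joining its ends, is a Jordan curve. At later times $v$ avoids the arc, and it can cross the subsegment in only one direction. So $\Omega(v)$ lies in the closure of one complementary region. But both regions contain points of $H$, which contradicts (ii). Hence $n\ge3$. ∎

*Proof of Theorem 1.3.* Assume that $H=H(f)$ is a Lipschitz domain, and let $x\in\partial H$. Near $x$, in suitable Cartesian coordinates, $H$ is the epigraph $\{y_n\ge\ell(y_1,\dots,y_{n-1})\}$ of a Lipschitz function. For small $t$, define $\lambda_t$ by

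$$
x_t=x+tV(x)+\lambda_te_n\in\partial H,
$$

where $e_n$ is the last coordinate vector. Then $|x_t-x|=O(|t|)$.

By Lemma 5.1(i) and the continuity of $V$, both $x+tV(x)$ and $x_t-tV(x)=x+\lambda_te_n$ lie within distance $o(|t|)$ of $H$. Since $\ell$ is Lipschitz, the first fact gives $\lambda_t\le o(|t|)$ and the second gives $\lambda_t\ge-o(|t|)$. So the distance from $x+tV(x)$ to $\partial H$ is $o(|t|)$, for every $x\in\partial H$.

By Nagumo's theorem [11], a continuous field which satisfies this tangency condition on a compact set has an integral curve that stays in the set for all $t\ge0$. Take such a curve in $\partial H$ and extend it to negative times by Lemma 5.1(i). We obtain a trajectory with $\Omega(v)\subset\partial H$, contrary to Lemma 5.1(ii). ∎

## 6. Examples

**Example 1.** Condition (1.1) holds for $\omega(s)=s^\alpha$, $0<\alpha<1$. So in every dimension $n\ge3$ there are $C^{1,\alpha}$ integrands whose turnpike is a topological ball. If $\omega(s)$ is a multiple of $s\log^p(1/s)$ near $0$, with $p\ge0$, then (1.1) holds exactly when $p>2$. In particular, if $f\in\mathfrak M$ has the turnpike property and its first derivatives are locally Lipschitz or log-Lipschitz, then $H(f)$ is nowhere dense.

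**Example 2.** Solutions of $z'=b(z)$ satisfy Newton's equation $z''=\frac12\operatorname{sgn}(z)\,\omega(|z|)$. Condition (1.1) says that a particle at rest at $z=0$ can leave that point in finite time. This is how two optimal trajectories separate at the edge of the slit (4.2), although both are of class $C^2$.

**Example 3.** Assume (1.1), and let $D\subset\mathbb R^3$ be a spherical shell, a knotted solid torus, or a ball with a knotted tunnel. Theorem 1.2 gives an integrand $f$ whose turnpike is a copy of $D$, with the same knotting. The proof of Lemma 2.4 shows that $f$ has Property B, so the stability assertion of [14, Theorem 1.2] applies. Given $\varepsilon>0$ and a bound on the end points, all sufficiently accurate approximate solutions, for all integrands sufficiently close to $f$, fill this solid body up to $\varepsilon$ in every time window of a fixed length away from the ends.
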